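\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.25in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Managing Persuasion Robustly:\\ A Square-Root Law for Quota Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver commits to a mechanism without knowing the sender's state-independent bias or which experiments she can run. Bergemann, Gan and Li showed that a quota rule is optimal. We ask how much an optimal rule can guarantee. With $n$ actions and nonnegative payoffs, the quota proportional to prior mean payoffs raised to the power $1+1/\sqrt{n+1}$ secures a fraction $2/(1+\sqrt{n+1})$ of the second-best payoff. In the worst case over environments, no mechanism does better when $n+1$ is a perfect square, and none does better by more than $n^{-3/2}/2$ for any $n$. For payoffs in $[0,1]$, the largest min-max regret is $1-2/\sqrt n+O(1/n)$. For nonnegative payoff matrices of rank $d$, the best uniform guarantee is of order $1/\sqrt d$, however many actions there are.
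\end{abstract}

\noindent{\small\textbf{\textit{JEL---}} D47, D82, D83}

\newpage

\section{Introduction}

\subsection{Motivation}

We consider a decision-maker (the \emph{receiver}) who depends on an expert (the \emph{sender}) for evidence. Think of a foundation that must back one of $n$ projects and asks a program officer to design the review. The officer cares about the success of the chosen project, but she also has favorites. The foundation does not know who the favorites are, and it does not know which reviews she is able to conduct. If an informative review would hurt her favorites, she can act as though it were unavailable.

\citet{BGL} show that the robust response is a \emph{quota rule}. The foundation fixes the probability with which each project is funded, and lets the review determine in which circumstances it is funded. No mechanism has a smaller worst-case regret or a larger competitive ratio. This settles the form of the optimal rule, but it does not tell us how good that rule is. Their characterization of the regret-minimizing quota covers two actions. With more actions, the quota is given as the solution of a min-max problem over all information structures.

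In this paper we measure the price of robustness. We compare the receiver's payoff with his \emph{second-best payoff}, which he would obtain if he knew the sender's feasible experiments. Payoffs are nonnegative throughout. The obvious quotas do badly. The uniform quota can be held to a fraction $1/n$ of the second-best payoff, and the quota that is ideal under full information has no positive guarantee.

Our first result is a quota in closed form. Let $m_a$ be the prior mean payoff of action $a$. The \emph{power quota}
\[
q_a\ \propto\ m_a^{\,1+1/\sqrt{n+1}}
\qquad\text{guarantees the fraction}\qquad
c_n=\frac{2}{1+\sqrt{n+1}}
\]
in every environment with $n$ actions and against every sender (Theorem~\ref{thm:power}). To set this quota, the foundation only needs the expected value of each project. It does not need to know how the projects are correlated.

Our second result shows that this is as far as one can go. There are environments in which no mechanism guarantees more than $c_n+n^{-3/2}/2$, even if it can randomize and elicit reports. When $n+1$ is a perfect square, the worst-case guarantee is exactly $c_n$ (Theorem~\ref{thm:limit} and Corollary~\ref{cor:exact}). For those $n$, the exponent $1+1/\sqrt{n+1}$ is also the only one that attains $c_n$ (Proposition~\ref{prop:exponent}). Together with a separate argument for binary actions, we obtain the following exact values.
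\[
\begin{array}{l|cccccc}
\text{number of actions} & 2 & 3 & 8 & 15 & 24 & 99\\ \hline
\text{best uniform guarantee} & 3/4 & 2/3 & 1/2 & 2/5 & 1/3 & 2/11
\end{array}
\]

The square root reflects a simple trade-off for the adversary. Suppose that the officer can evaluate only $k$ of the projects, and that she dislikes them. The foundation does not know which $k$ they are, so their total quota may be as low as $k/n$. If $k$ is small, her expertise is not worth much. If $k$ is large, the quota leaves room to use it. The damage is greatest when $k$ is near $\sqrt n$.

Two further results show the reach of this law. First, it governs additive regret. For payoffs in $[0,1]$, the largest min-max regret with $n$ actions is $1-2/\sqrt n+O(1/n)$, so an optimal mechanism can lose almost the entire payoff range (Theorem~\ref{thm:regret}). Biases of twice the payoff range already force a regret of $1-O(1/\sqrt n)$. Second, the number of actions can be replaced by the rank $d$ of the payoff matrix, at the cost of a factor of two. A quota that solves a concave program guarantees $c_d/2$ (Theorem~\ref{thm:rank}). This covers problems with few states, as well as problems such as the choice of a team, where the number of actions is exponential in the rank.

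\subsection{Related Work}

The model and the optimality of quota rules are due to \citet{BGL}. So are two tools that we use: the optimal transport formulation of a quota rule, and the argument that a strongly biased sender imitates an uninformed one. \citet{GanLi} study the screening of feasible sets when the agent's preferences are known. Quotas also discipline communication in \citet{CH}, \citet{JS} and \citet{Frankel}. \citet{BK} bound the error of quota mechanisms that link finitely many decisions. The loss we study has a different origin, because our quota binds only in expectation. Worst-case bounds for other persuasion problems appear in \citet{BTXZ}, where the sender does not know the receiver's utility, and in \citet{YT}, where the receiver cannot commit.

The closest quantitative results come from fair division. Think of actions as agents and of signals as goods. A quota then prescribes the size of each agent's bundle, and $m_a$ is agent $a$'s value for all the goods. Welfare losses of order $\sqrt n$ from fairness constraints are well known \citep{BFT,CKKK}. \citet{GPT} allocate each good in proportion to a power of the agents' values for it. Most relevant to us, \citet{LLS} consider $M$ goods, agents with equal total values, and a common cap of $k$ goods per agent. They show that the cap costs at most a factor $\frac12\big(1+\sqrt{1+(M-1)/k}\big)$ in utilitarian welfare. With $M=nk$ and $k\to\infty$, this factor becomes $1/c_n$. Thus the constant $c_n$, and the special case of Theorem~\ref{thm:power} in which all prior means are equal, should be credited to them. The pattern of values in our Theorem~\ref{thm:limit} is also familiar from this literature.

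In fair division, equal total values are a standard normalization. In a decision problem they are a severe restriction, since they make the receiver indifferent among all actions under the prior. Without them the uniform quota loses a factor $n$, and the quota has to be designed. Theorem~\ref{thm:power} shows that a suitable design handles arbitrary means with no loss at all in the constant. Our impossibility results hold against all mechanisms, for a single prior that the receiver knows. We are not aware of earlier versions of the regret and rank bounds. The proof of the rank bound adapts the first-order condition for optimal experimental designs in \citet{KW}.

\section{Model}

\subsection{Payoff Environment}

We use the model of \citet{BGL}. A receiver (he) chooses from a set $A$ of $n\ge2$ actions. The state lies in a finite set $\Omega$ and is drawn from a common prior $\rho$ with full support. His payoff is
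\[
u:A\times\Omega\to\mathbb R_+,
\]
and it is not identically zero. We call $(u,\rho)$ an \emph{environment}. For a belief $\mu\in\Delta\Omega$, let $u(a,\mu)=\sum_\omega\mu(\omega)u(a,\omega)$. The \emph{prior mean} of action $a$ is $m_a=u(a,\rho)$.

An information structure is a distribution $\pi$ of posteriors with mean $\rho$. The set of all information structures is $\Sigma$, and $\pi_0$ is the uninformative one. The sender (she) has a private type $(v,\Pi)$. Her utility is $v(a,\omega)=u(a,\omega)+v_B(a)$ for an arbitrary bias $v_B:A\to\mathbb R$. Her feasible set $\Pi\subseteq\Sigma$ is compact and contains $\pi_0$.\footnote{\citet{BGL} also allow the least informative feasible structure to differ from $\pi_0$. Our guarantees are proved for each $\pi\in\Sigma$ separately, so they hold in that case too. Our impossibility results use $\pi_0$.} The second-best payoff is
\[
U^*(\Pi)=\max_{\pi\in\Pi}u^*(\pi),
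\qquad\text{where}\qquad
u^*(\pi)=\E_{\mu\sim\pi}\Big[\max_{a}u(a,\mu)\Big].
\]
A receiver who knows $\Pi$ can attain it \citep[Proposition 2]{BGL}.

\subsection{Mechanisms and Guarantees}

An \emph{outcome} is a joint distribution of the action and the state. It is feasible for $\Pi$ if it arises from drawing some $\pi\in\Pi$ independently of the state, running $\pi$, and choosing a possibly random action on the basis of $\pi$ and its signal.

A \emph{mechanism} assigns a feasible outcome to each type, in such a way that type $(v,\Pi)$ weakly prefers her own outcome to that of any type $(v',\Pi')$ with $\Pi'\subseteq\Pi$. This covers the decision rules and general mechanisms of \citet{BGL}, with any tie-breaking, as well as lotteries over them.

Let $W(v,\Pi)$ be the receiver's expected payoff under a mechanism. Its \emph{competitive ratio} and its \emph{worst-case regret} are
\[
\inf_{v,\Pi}\frac{W(v,\Pi)}{U^*(\Pi)}
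\qquad\text{and}\qquad
\sup_{v,\Pi}\big\{U^*(\Pi)-W(v,\Pi)\big\}.
\]
Let $C(u,\rho)$ be the supremum of the competitive ratio over all mechanisms, which may be tailored to the environment. Our main object is
\[
C_n=\inf\big\{C(u,\rho):(u,\rho)\text{ is an environment with $n$ actions}\big\}.
\]

For a quota $q\in\Delta A$, let $U(q,\pi)$ be the largest expectation of $u(a,\mu)$ over joint distributions of $(a,\mu)$ with marginals $q$ and $\pi$. The \emph{quota rule} lets the sender choose $\pi$ and then implements a maximizing joint distribution. Her expected bias does not depend on her choice, so she maximizes $U(q,\pi)$ over $\Pi$ \citep[Lemmas 1 and 2]{BGL}. Hence the quota rule has competitive ratio at least $c$ whenever
\begin{equation}\label{eq:goal}
U(q,\pi)\ge c\,u^*(\pi)\qquad\text{for all }\pi\in\Sigma .
\end{equation}

\section{The Power Quota}\label{sec:power}

We begin with two natural quotas that fail. If one action always pays $1$ and the others pay $0$, the uniform quota has ratio $1/n$. Next, consider the quota given by the distribution of the best action under full information. Let action $1$ pay $1$ with probability $\eta$ and $0$ otherwise, and let action $2$ always pay $\eta^2$. This quota puts weight $\eta$ on action $1$. Against an uninformed sender it earns at most $2\eta^2$, while the second-best payoff is $\eta$.

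\subsection{Shadow Prices}

Kantorovich duality for a continuous payoff on a product of compact spaces \citep[Theorem 1.3]{Villani} states that $U(q,\pi)$ is the infimum of $\E_\pi[t(\mu)]+\sum_aq_a\phi_a$ over all $\phi\in\mathbb R^A$ and continuous $t$ with $t(\mu)+\phi_a\ge u(a,\mu)$. Given $\phi$, the best choice is $t(\mu)=\max_a\{u(a,\mu)-\phi_a\}$. With this choice, adding a constant to $\phi$ leaves the objective unchanged. Therefore
\begin{equation}\label{eq:dual}
U(q,\pi)=\inf_{\phi:\ \min_a\phi_a=0}\Big\{T+\sum_aq_a\phi_a\Big\},
\qquad T=\E_\pi[t(\mu)].
\end{equation}
We read $\phi_a$ as the shadow price of action $a$, and $t(\mu)$ as the surplus left at belief $\mu$. For every $\phi$ in \eqref{eq:dual},
\begin{equation}\label{eq:facts}
t(\mu)\ge0,\qquad u(a,\mu)\le t(\mu)+\phi_a,\qquad m_a\le T+\phi_a .
\end{equation}
The first inequality holds because some action is free and payoffs are nonnegative. The third is the expectation of the second.

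These prices reduce \eqref{eq:goal} to an inequality that involves only the prior means. Fix $c\in(0,1)$ and a quota $q$. For $\sigma\in[0,1]^A$, define
\begin{equation}\label{eq:sums}
\begin{aligned}
Q&=\sum_a\sigma_aq_a, &\qquad X&=\sum_a\sigma_am_a,\\
B&=\sum_a\sigma_a\sqrt{q_am_a}, &\qquad D&=\sum_a(1-\sigma_a)q_am_a .
\end{aligned}
\end{equation}
Let $\lambda=(1-c)/(1-Q)$ if $Q\le c$, and let $\lambda=1$ otherwise.

\begin{lemma}[Reduction to Prior Means]\label{lem:reduction}
\,\\
If $B^2+\lambda D\ge cX$ for every $\sigma\in[0,1]^A$, then $U(q,\pi)\ge c\,u^*(\pi)$ for every $\pi\in\Sigma$.
\end{lemma}

\begin{proof}
Fix $\pi$ and a price vector $\phi$ as in \eqref{eq:dual}. Let $a^*(\mu)$ be the first optimal action at $\mu$ in some fixed order, and set
\[
p_a=\Pr[a^*(\mu)=a],
\qquad
x_a=\E\big[(u(a,\mu)-t(\mu))_+\,\one\{a^*(\mu)=a\}\big].
\]
By \eqref{eq:facts}, $x_a\le m_a$ and $x_a\le p_a\phi_a$. Take $\sigma_a=x_a/m_a$, with $\sigma_a=0$ if $m_a=0$. Then $X=\sum_ax_a$, and so $u^*(\pi)\le T+X$.

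By the Cauchy--Schwarz inequality and $\sum_ap_a=1$,
\[
B^2=\Big(\sum_a\sqrt{\sigma_aq_ax_a}\Big)^2
\le\Big(\sum_a\sqrt{\sigma_aq_a\phi_a}\,\sqrt{p_a}\Big)^2
\le\sum_a\sigma_aq_a\phi_a .
\]
Since $\lambda\le1$ and $\lambda(1-Q)\le1-c$, the last inequality in \eqref{eq:facts} gives
\[
\lambda D\le\lambda\sum_a(1-\sigma_a)q_a(T+\phi_a)\le(1-c)T+\sum_a(1-\sigma_a)q_a\phi_a .
\]
Combining these bounds with the hypothesis,
\[
c\,u^*(\pi)\le cT+cX\le cT+B^2+\lambda D\le T+\sum_aq_a\phi_a .
\]
Taking the infimum over $\phi$ proves the claim.
\end{proof}

\subsection{The Guarantee of the Power Quota}

From now on, let $r=\sqrt{n+1}$, so that $c_n=2/(r+1)$.

\begin{definition}[Power Quota]
\,\\
The power quota is given by $q_a=m_a^{1+1/r}\big/\sum_bm_b^{1+1/r}$.
\end{definition}

\begin{lemma}[Power Inequality]\label{lem:ineq}
\,\\
Let $c=c_n$ and $q\in\Delta A$, and suppose that $m_a=q_a^{r/(r+1)}$ for all $a$. Then $B^2+\lambda D\ge cX$ for every $\sigma\in[0,1]^A$.
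\end{lemma}

The proof is in Appendix~\ref{apx}. For intuition, suppose first that all means equal $1$, the quota is uniform, and $\sigma$ is the indicator of a set of $k$ actions. These are the actions that the receiver would like to take more often than the quota permits. For $k/n\le c$, the condition of Lemma~\ref{lem:reduction} reads $k^2/n+1-c\ge ck$. The largest $c$ for which this holds for all real $k$ is $c_n$.

Now raise the means of these $k$ actions. The second-best payoff rises, while the contribution of the other actions stays the same. To keep up, the quota of the $k$ actions must rise slightly faster than their means. The exponent $1+1/r$ achieves this balance locally. Lemma~\ref{lem:ineq} shows that it also works for means that are arbitrarily far apart.

\begin{theorem}[Guarantee of the Power Quota]\label{thm:power}
\,\\
In every environment with $n$ actions and nonnegative payoffs, the power quota satisfies
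\[
U(q,\pi)\ge\frac{2}{1+\sqrt{n+1}}\;u^*(\pi)\qquad\text{for all }\pi\in\Sigma .
\]
In particular, $C_n\ge c_n$.
\end{theorem}

\begin{proof}
Multiplying $u$ by a positive constant changes neither the quota nor the claim. We may therefore assume $\sum_am_a^{1+1/r}=1$. Then $m_a=q_a^{r/(r+1)}$, and the result follows from Lemmas~\ref{lem:reduction} and~\ref{lem:ineq}.
\end{proof}

\section{The Limits of General Mechanisms}\label{sec:limits}

In this section we construct environments in which every mechanism performs poorly. We use a single incentive constraint: any sender can pretend to be unbiased and uninformed.

\begin{lemma}[Implicit Quota]\label{lem:implicit}
\,\\
Fix a mechanism, and let $q$ be the distribution of actions that it assigns to the type $(u,\{\pi_0\})$. Let $S\subseteq A$ and $H>0$. For any type with bias $v_B=-H\one_S$, the receiver's payoff $W$ and the assigned action $a$ satisfy
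\[
\Pr[a\in S]\le q(S)+W/H .
\]
\end{lemma}

\begin{proof}
This type receives $W-H\Pr[a\in S]$. Since $u\ge0$, imitating $(u,\{\pi_0\})$ would give her at least $-Hq(S)$.
\end{proof}

\subsection{The Competitive Ratio}

In our first environment, at most one project succeeds, and most likely none does.

\begin{theorem}[Limit on the Competitive Ratio]\label{thm:limit}
\,\\
Let $1\le k\le n-1$ be an integer and let $\delta>0$. There is an environment with $n$ actions, $n+1$ states and payoffs in $\{0,1\}$ in which every mechanism has competitive ratio at most
\[
\frac{n+k^2}{n(k+1)}+\delta .
\]
\end{theorem}

\begin{proof}
Let $A=\{1,\dots,n\}$, $\Omega=\{0,1,\dots,n\}$ and $u(a,\omega)=\one\{a=\omega\}$. Each nonzero state has probability $\eta\in(0,1/n)$. Fix a mechanism, and let $q$ be its implicit quota from Lemma~\ref{lem:implicit}. Let $S$ consist of $k$ actions with the smallest quotas, so that $q(S)\le k/n$.

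Define an experiment $\pi_S$ with signals $S\cup\{*\}$. In a state $i\in S$ it sends $i$. In state $0$ it sends a uniformly random element of $S$. In all other states it sends $*$. Each signal $i\in S$ has probability
\[
p=\eta+\frac{1-n\eta}{k},
\]
and the signal $*$ has probability $(n-k)\eta$. After signal $i\in S$, action $i$ has expected payoff $\eta/p$ and all other actions pay zero. After signal $*$, each action outside $S$ has expected payoff $1/(n-k)$ and the actions in $S$ pay zero. For $\Pi=\{\pi_0,\pi_S\}$, it follows that $U^*(\Pi)=(k+1)\eta$. It also follows that every outcome generated by $\pi_S$ satisfies
\begin{equation}\label{eq:rare}
W\le\eta+\frac\eta p\,\Pr[a\in S].
\end{equation}
Outcomes generated by $\pi_0$ have $W=\eta$. So \eqref{eq:rare} holds for every outcome feasible for $\Pi$.

Consider the type with feasible set $\Pi$ and bias $-H\one_S$. By Lemma~\ref{lem:implicit}, $\Pr[a\in S]\le k/n+1/H$. Letting $H\to\infty$ shows that the competitive ratio is at most
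\[
\frac{1+k/(np)}{k+1}.
\]
This bound does not depend on the mechanism. Since $p\to1/k$ as $\eta\to0$, the claim holds for small $\eta$.
\end{proof}

\begin{corollary}[The Price of Robustness]\label{cor:exact}
\,\\
For every $n\ge2$ we have $c_n\le C_n\le c_n+\frac12n^{-3/2}$. If $n+1$ is a perfect square, then $C_n=c_n$.
\end{corollary}

\begin{proof}
Write $K=k+1$. Since $n=r^2-1$, we have $n+k^2=(K-r)^2+2K(r-1)$ and $c_n=2(r-1)/n$. Hence
\[
\frac{n+k^2}{n(k+1)}=c_n+\frac{(K-r)^2}{nK}.
\]
Let $K$ be an integer nearest to $r$. Then $2\le K\le n$ and $K\ge r/2>\sqrt n/2$. The last term is therefore less than $\frac12n^{-3/2}$, and it is zero when $r$ is an integer. Now apply Theorems~\ref{thm:power} and~\ref{thm:limit}.
\end{proof}

A perturbation of the same environment shows that the exponent of the power quota cannot be changed.

\begin{proposition}[Uniqueness of the Exponent]\label{prop:exponent}
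\,\\
Let $n+1$ be a perfect square. Suppose that the quota $q_a\propto m_a^\beta$ has competitive ratio at least $c_n$ in every environment with $n$ actions and positive prior means. Then $\beta=1+1/\sqrt{n+1}$.
\end{proposition}

\begin{proof}
Let $k=r-1$ and fix a set $S$ of $k$ actions. In the environment of Theorem~\ref{thm:limit}, multiply the payoffs of the actions in $S$ by $h>0$. Then $q(S)=kh^\beta/(kh^\beta+n-k)$. For $\Pi=\{\pi_0,\pi_S\}$, the second-best payoff is $(kh+1)\eta$. The quota rule earns $U(q,\pi_S)\le\eta+h\eta\,q(S)/p$, as in \eqref{eq:rare}. Letting $\eta\to0$ gives
\[
G(h):=1+\frac{k^2h^{\beta+1}}{kh^\beta+n-k}-c_n(kh+1)\ge0\qquad\text{for all }h>0 .
\]
Since $c_n=2k/n$ and $n=k^2+2k$, we have $G(1)=0$. Thus
\[
0=G'(1)=\frac{k^2}{n}\Big(\beta\,\frac{n-k}{n}-1\Big),
\]
which gives $\beta=n/(n-k)=1+1/r$.
\end{proof}

\begin{remark}
Any payoff function becomes nonnegative when $\min_bu(b,\omega)$ is subtracted, and this changes no incentives. Our ratios then measure gains over the ex post worst action. Gains over the prior-optimal action admit no such guarantee. Suppose that this action $a_\rho$ is unique, and that $W-u^*(\pi_0)\ge c\,(U^*-u^*(\pi_0))$ for all types. The uninformed type must then be assigned $a_\rho$ for sure. Lemma~\ref{lem:implicit}, with $S=A\setminus\{a_\rho\}$ and $H\to\infty$, forces $c\le0$ whenever information has value.
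\end{remark}

\subsection{Regret}

In Theorem~\ref{thm:limit} the ratio is small, but so are the expected payoffs. Our second environment has a large absolute loss. The projects are divided into fields, and each field contains exactly one good project. The officer can find it, but only in her own field.

\begin{theorem}[Worst-Case Regret]\label{thm:regret}
\,\\
Let $n\ge4$ and $k=\lfloor\sqrt n\rfloor$. Consider environments with $n$ actions and payoffs in $[0,1]$.
\begin{enumerate}
\item In every such environment, the power quota has worst-case regret at most $1-c_n$.
\item There is one such environment with the following property. For every mechanism and every $H>1$, some type whose bias takes values in $[-H,0]$ has
\[
U^*(\Pi)=1\qquad\text{and}\qquad W(v,\Pi)\le\frac{H}{H-1}\cdot\frac{2k-1}{k^2}.
\]
\end{enumerate}
Consequently, the supremum of the min-max regret over these environments lies between $(1-1/k)^2$ and $1-c_n$, and it equals $1-2/\sqrt n+O(1/n)$.
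\end{theorem}

\begin{proof}
The first part follows from Theorem~\ref{thm:power} and $U^*(\Pi)\le1$.

For the second part, let the state be uniform on $\{1,\dots,k\}^k$. For $i,j\in\{1,\dots,k\}$, action $(i,j)$ belongs to field $i$ and pays $\one\{\omega_i=j\}$. The remaining $n-k^2$ actions pay zero. Fix a mechanism with implicit quota $q$, and choose a field $i$ whose set of actions $S$ has $q(S)\le1/k$. Let $\pi_i$ reveal $\omega_i$, and let $\Pi=\{\pi_0,\pi_i\}$. Then $U^*(\Pi)=1$.

After any signal of either experiment, each action outside $S$ has expected payoff at most $1/k$. For the bias $-H\one_S$, Lemma~\ref{lem:implicit} therefore gives
\[
W\le\frac1k+\Big(1-\frac1k\Big)\Pr[a\in S]\le\frac{2k-1}{k^2}+\frac WH .
\]
Rearranging proves the second part. As $H\to\infty$, we obtain the lower bound $1-(2k-1)/k^2=(1-1/k)^2$ on regret. Finally, $c_n$ and $(2k-1)/k^2$ are both $2/\sqrt n+O(1/n)$.
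\end{proof}

The proof compares only types whose biases lie in $[-H,0]$. The second part thus remains true if the receiver knows this bound on the bias. The same argument applies to the generalized regret $\gamma U^*-(1-\gamma)W$ used by \citet{BGL}. Over the same environments, the supremum of its min-max value is at least $\gamma-(1-\gamma)(2k-1)/k^2$ and at most $(\gamma-(1-\gamma)c_n)_+$.

\section{Binary Actions}

With two actions, $n+1$ is not a perfect square, and Theorem~\ref{thm:power} gives $c_2\approx0.732$. A direct argument finds the exact value.

\begin{proposition}[Binary Actions]\label{prop:binary}
\,\\
With two actions and nonnegative payoffs, the quota $q_a\propto m_a$ has competitive ratio at least $3/4$. Moreover, $C_2=3/4$.
\end{proposition}

\begin{proof}
Normalize $m_1+m_2=1$, so that $q_a=m_a$. Fix $\pi$ and $\phi$ as in \eqref{eq:dual}, and label the actions so that $\phi_2=0$. Let $x=\E[(u(1,\mu)-t(\mu))_+]$. By \eqref{eq:facts}, we have $u^*(\pi)\le T+x$, $x\le\min\{m_1,\phi_1\}$ and $T\ge1-m_1$. Hence
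\[
T+q_1\phi_1-\tfrac34u^*(\pi)\ \ge\ \tfrac14(1-m_1)+\big(m_1-\tfrac34\big)x .
\]
The right-hand side is affine in $x\in[0,m_1]$. It is nonnegative at $x=0$, and it equals $(m_1-\frac12)^2$ at $x=m_1$. This proves \eqref{eq:goal} with $c=3/4$. Theorem~\ref{thm:limit} with $k=1$ gives $C_2\le3/4$.
\end{proof}

\section{Payoffs of Low Rank}

The number of actions can overstate the difficulty of a decision. Suppose that a firm retains half of its $d$ employees and earns the sum of their nonnegative productivities. The manager may have any bias over teams. The number of teams is exponential in $d$, so the guarantee of Theorem~\ref{thm:power} is exponentially small. However, the payoff matrix $(u(a,\omega))$ has rank at most $d$. We now show that low rank is enough for a guarantee of order $1/\sqrt d$.

Let $d$ be the rank of the payoff matrix. Discard the actions with $m_a=0$, which pay zero in every state. Write $u(a,\omega)=f_a^\top g_\omega$ with $f_a,g_\omega\in\mathbb R^d$. The vectors $f_a$ span $\mathbb R^d$, and the factors need not be nonnegative. Define
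\[
M(q)=\sum_a\frac{q_a}{m_a}f_af_a^\top,\qquad L(q)=\sum_aq_am_a .
\]

\begin{definition}[Design Quota]
\,\\
A design quota is a maximizer of the concave function $\frac1d\log\det M(q)+\log L(q)$ over all quotas.
\end{definition}

A maximizer exists because $\det M(q)\,L(q)^d$ is continuous, and it is positive at the uniform quota. The second term of the objective rewards a high payoff against an uninformed sender. The first term rewards a quota whose actions respond to every direction in which beliefs might move.

\begin{theorem}[Guarantee of the Design Quota]\label{thm:rank}
\,\\
If the payoff matrix is nonnegative and has rank $d$, then every design quota satisfies
\[
U(q,\pi)\ge\frac{1}{1+\sqrt{d+1}}\;u^*(\pi)\qquad\text{for all }\pi\in\Sigma .
\]
\end{theorem}

The proof is in Appendix~\ref{apx}. With $n=d\ge2$, the environment of Theorem~\ref{thm:limit} has rank $d$. The infimum of $C(u,\rho)$ over environments of rank $d$ therefore lies between $c_d/2$ and $c_d+\frac12d^{-3/2}$. The rank never exceeds the number of states, and that environment has $d+1$ states. So with $N$ states and arbitrarily many actions, the best uniform guarantee is of order $1/\sqrt N$.

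\section{Conclusion}

We have measured what a receiver gives up when he knows neither the sender's bias nor her feasible experiments. With $n$ actions and nonnegative payoffs, he can always keep about $2/\sqrt n$ of the second-best payoff, and in some environments he cannot keep more. A quota computed from the prior means alone attains the worst-case bound whenever $n+1$ is a perfect square. For those $n$, reports and randomization cannot raise the uniform guarantee, and neither can tailoring the quota to the full prior.

Two gaps remain. When $n\ge4$ and $n+1$ is not a perfect square, we determine $C_n$ only to within $\frac12n^{-3/2}$. For a given rank or number of states, we determine the order of the guarantee, but the leading constant is only shown to lie between $1$ and $2$.

\appendix

\section{Omitted Proofs}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
Let $\varepsilon=c/4=1/(2r+2)$. Then
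\[
m_a=q_a^{1-2\varepsilon},\qquad \sqrt{q_am_a}=q_a^{1-\varepsilon},\qquad nc^2=4(1-c).
\]
Let $j=\sum_a\sigma_a$. If $Q<1$, then $j<n$, and we define
\[
y=\frac{1-Q}{n-j}>0,\qquad \zeta_a=\frac{q_a}{y}.
\]
The number $y$ is the average of the $q_a$ with weights $1-\sigma_a$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
D=\sum_a(1-\sigma_a)q_a^{2-2\varepsilon}\ge(n-j)\,y^{2-2\varepsilon}=(1-Q)\,y^{1-2\varepsilon}.
\end{equation}
We distinguish two cases.

\medskip\noindent\textbf{Case 1: $Q\le c$.}
Consider the function $\psi(z)=z^{2r+1}-z^{2r}-\varepsilon(z^{2r+2}-1)$. It satisfies
\[
\psi(1)=0,\qquad \psi'(z)=z^{2r-1}(z-1)(2r-z).
\]
Hence $\psi\ge0$ on $[0,2r]$. We have $\zeta_a\le1/y\le n/(1-c)=(r+1)^2$, and so
\[
\zeta_a^\varepsilon\le(r+1)^{1/(r+1)}\le2\le2r .
\]
Evaluating $\psi$ at $\zeta_a^\varepsilon$ gives
\[
\zeta_a^{1-\varepsilon}-\zeta_a^{1-2\varepsilon}\ge\varepsilon(\zeta_a-1).
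\]
Multiply by $\sigma_ay^{1-2\varepsilon}$ and sum over $a$. Since $Q-jy=1-ny$, we obtain
\[
y^{-\varepsilon}B-X\ge\varepsilon\,y^{-2\varepsilon}(1-ny).
\]
Using $(B-\frac c2y^{-\varepsilon})^2\ge0$ and $c\varepsilon=c^2/4$, it follows that
\[
B^2\ \ge\ c\,y^{-\varepsilon}B-\frac{c^2}{4}\,y^{-2\varepsilon}
\ \ge\ cX-\frac{nc^2}{4}\,y^{1-2\varepsilon}
\ =\ cX-(1-c)\,y^{1-2\varepsilon}.
\]
By \eqref{eq:jensen}, $\lambda D\ge(1-c)y^{1-2\varepsilon}$. Thus $B^2+\lambda D\ge cX$.

\medskip\noindent\textbf{Case 2: $Q>c$.}
Here $\lambda=1$. Let $\kappa=n\varepsilon^2=(1-c)/4$. We first show that
\begin{equation}\label{eq:reverse}
QX-B^2\le\kappa\,(B^2+D).
\end{equation}
Order the actions so that $q_1\ge\dots\ge q_n$. By Lagrange's identity,
\[
QX-B^2=\sum_{a<b}\sigma_a\sigma_b\big(\sqrt{q_am_b}-\sqrt{q_bm_a}\big)^2 .
\]
Terms with $q_a=0$ vanish. For $a<b$ with $q_a>0$, put $z=(q_b/q_a)^\varepsilon\in[0,1]$. Then
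\[
\sqrt{q_am_b}-\sqrt{q_bm_a}=\sqrt{q_am_a}\;z^r(1-z).
\]
The maximum of $z^r(1-z)$ on $[0,1]$ is $(1+1/r)^{-r}/(r+1)$. This is at most $\varepsilon$, because $(1+1/r)^r\ge2$. Therefore
\[
QX-B^2\le n\varepsilon^2\sum_a\sigma_aq_am_a .
\]
Since $\sigma_a\le\sigma_a^2+(1-\sigma_a)$ and $\sum_a\sigma_a^2q_am_a\le B^2$, the last sum is at most $B^2+D$. This proves \eqref{eq:reverse}.

Next we show that
\begin{equation}\label{eq:rest}
D\ge\frac{(1-Q)^2}{nQ}\,X .
\end{equation}
This is clear if $Q=1$. If $Q<1$, concavity gives $\zeta_a^{1-2\varepsilon}\le(1-2\varepsilon)\zeta_a+2\varepsilon\le\zeta_a+2\varepsilon$. Moreover, $2\varepsilon=c/2\le Q/(1-Q)$. Hence
\[
X=y^{1-2\varepsilon}\sum_a\sigma_a\zeta_a^{1-2\varepsilon}
\le y^{1-2\varepsilon}\Big(\frac{(n-j)Q}{1-Q}+2\varepsilon j\Big)
\le y^{1-2\varepsilon}\,\frac{nQ}{1-Q}.
\]
Together with \eqref{eq:jensen}, this proves \eqref{eq:rest}.

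Finally, let $\chi(s)=s+(1-s)^2/(ns)$. Its derivative is $(r^2-s^{-2})/n$, so $\chi$ is increasing for $s\ge1/r$. We have $Q>c\ge1/r$ and $\chi(c)=(1+\kappa)c$. By \eqref{eq:reverse} and \eqref{eq:rest},
\[
(1+\kappa)(B^2+D)\ \ge\ QX+D\ \ge\ \chi(Q)\,X\ \ge\ (1+\kappa)\,cX .
\]
Dividing by $1+\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $q$ be a design quota, and write $M=M(q)$ and $L=L(q)$. The matrix $M$ is positive definite and $L>0$.

We first bound the best payoff at a single belief. Moving $q$ toward any action $b$ cannot increase the objective, so
\[
\frac1d\Big(\frac{f_b^\top M^{-1}f_b}{m_b}-d\Big)+\frac{m_b}{L}-1\le0 .
\]
With $\xi_b=m_b/L-1$, this reads
\begin{equation}\label{eq:foc}
f_b^\top M^{-1}f_b\le dL\,(1-\xi_b^2).
\end{equation}
In particular, $|\xi_b|\le1$. For a belief $\mu$ and a number $w>0$, let
\[
e=\sum_\omega\big(\mu(\omega)-w\rho(\omega)\big)g_\omega,
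\qquad
Z=e^\top Me=\sum_a\frac{q_a}{m_a}\big(u(a,\mu)-wm_a\big)^2 .
\]
Using \eqref{eq:foc} and the Cauchy--Schwarz inequality twice,
\begin{align}
u(b,\mu)=wm_b+f_b^\top e
&\le wL+\xi_b\,wL+\sqrt{1-\xi_b^2}\,\sqrt{dLZ}\notag\\
&\le wL+\sqrt{w^2L^2+dLZ}.\label{eq:pointwise}
\end{align}
The last expression does not depend on $b$.

We now choose $w$ as a function of the belief. Fix $\pi$ and $\phi$ as in \eqref{eq:dual}, and let $F=\sum_aq_a\phi_a$ and $V=T+F$. By \eqref{eq:facts}, $V\ge L>0$. Set
\[
\theta=\frac V2,\qquad w(\mu)=\frac{t(\mu)+\theta}{T+\theta}.
\]
Then $w>0$ and $\E[w]=1$. Again by \eqref{eq:facts}, $u(a,\mu)\le(t(\mu)+\theta)(1+\phi_a/\theta)$. Since payoffs are nonnegative,
\[
\E\Big[\frac{u(a,\mu)^2}{w}\Big]\le(T+\theta)\Big(1+\frac{\phi_a}{\theta}\Big)m_a .
\]
Expanding the squares in $Z$, we get
\[
\E\Big[\frac Zw\Big]=\sum_a\frac{q_a}{m_a}\,\E\Big[\frac{u(a,\mu)^2}{w}\Big]-L
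\le\frac{(T+\theta)(F+\theta)}{\theta}-L\le2V-L .
\]
The last step holds because $T+\theta$ and $F+\theta$ sum to $2V$, so their product is at most $V^2$.

Take the maximum over $b$ in \eqref{eq:pointwise} and then the expectation. Jensen's inequality for the probability measure $w\,\mathrm d\pi$ gives
\[
u^*(\pi)\le L+\E\Big[w\sqrt{L^2+dLZ/w^2}\Big]\le L+\sqrt{L^2+dL(2V-L)} .
\]
Since $L\le V$ and $L(2V-L)\le V^2$, we conclude that $u^*(\pi)\le(1+\sqrt{d+1})\,V$. Taking the infimum over $\phi$ in \eqref{eq:dual} proves the theorem.
\end{proof}

\end{document}
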